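# Assumed Density Filtering and Global Convergence of Bayesian Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Assumed density filtering learns a parameter in one pass. It multiplies a Gaussian belief by the newest likelihood term and keeps only the mean and covariance of the product. Opper argued in the 1990s that nothing is lost asymptotically, provided that the recursion settles at the optimum. We remove this proviso for two classes of log-concave likelihoods, which include probit, logistic and quantile regression with bounded covariates. From every Gaussian prior the unmodified filter converges almost surely. At a regular optimum its mean is asymptotically equivalent to the batch maximum likelihood estimate, and its total variation distance to the exact posterior vanishes. The model may be misspecified. Each step obeys a principle of probabilistic control: the moment projection of a cost-tilted density majorises a risk sensitive objective. We show that the errors caused by drawing a new cost at every step are paid for by the decrease of the covariance. Finally, we show that log-concavity alone is insufficient, by constructing a convex Lipschitz cost on which the filter collapses onto a point that is not a minimiser.

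## 1. Introduction

Bayes' rule is an online algorithm, but its state is an entire density. Assumed density filtering (ADF), or Bayesian online learning, keeps the state finite by projecting onto the Gaussians after every observation [2, 3]. It needs no learning rate and visits each observation once. It is the precursor of expectation propagation [4], and its probit version has been deployed at web scale [5].

The projection errors are never revisited, so it is unclear whether the filter learns the right parameter. Opper [2, 3] found that it attains the Cramér–Rao bound, using a local expansion that presupposes convergence. The difficulty with convergence is that the covariance acts as the step size. If it shrinks too quickly the mean stalls, and if it shrinks too slowly the noise accumulates. Both can happen at once, in different directions.

Later work treats special cases or changes the procedure. Chen and Ryzhov [6] prove consistency of several particular approximate Bayesian schemes by reading them as biased stochastic approximation. For the related stochastic Newton and extended Kalman recursions in logistic regression, the analyses [7, 8] truncate the curvature from below. Online Bernstein–von Mises theorems, with explicit dependence on the dimension, are available for Gaussian updates with large enough mini-batches [9] or with a warm start [10]. Simple mixture problems are studied in [11]. Expectation propagation, which revisits the data, has asymptotically exact fixed points but can diverge from a poor start [12]. To our knowledge, global convergence and efficiency of the unmodified filter have remained open, even for multivariate probit and logistic regression.

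The filter has a counterpart in control. Lefebvre [1] tilts a closed-loop density by the exponential of a negative cost and projects it back. He shows that the moment projection majorises a risk sensitive objective, so that repeating it is a descent method whose iterates contract towards a deterministic decision. ADF is the same iteration with two changes: the densities are Gaussian, and the cost is drawn afresh at each step. We make three contributions.

1. We derive a descent inequality that survives both changes, and deduce almost sure convergence from every Gaussian prior. No truncation, mini-batch, warm start or bound on the iterates is used.
2. We prove Opper's efficiency claim in this setting, together with convergence to the exact posterior. Individual log-likelihoods need not be differentiable.
3. We show that smoothness of the *average* log-likelihood cannot be dropped. The example also shows that Gaussian reward-weighted regression [13] can converge prematurely on a convex cost, even with exact expectations.

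## 2. Background

### 2.1. Notation

We write $q=\mathcal N(m,\Sigma)$ for a Gaussian on $\mathbb R^d$, with $\Lambda=\Sigma^{-1}$ and $\sigma=\|\Sigma\|^{1/2}$. Matrix norms are operator norms, and $|v|_\Sigma^2=v^\top\Sigma v$. The vector $Z$ is standard Gaussian, $\phi$ and $\Phi$ are the standard normal density and distribution function, and $\mathbb D$ is relative entropy. The letter $C$ denotes finite deterministic constants that depend only on the model and the prior.

### 2.2. Learner and data model

The learner receives independent copies $c_1,c_2,\dots$ of a random convex cost $c:\mathbb R^d\to\mathbb R$ with $\mathbb E|c(0)|<\infty$. Typically $c$ is the negative log-likelihood of one observation, up to an additive constant. The *risk* is $f=\mathbb Ec$. We work under either of two conditions.

**Condition 1 (linear growth).** Every $c$ is $G$-Lipschitz. The risk is coercive and has an $L$-Lipschitz gradient.

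**Condition 2 (quadratic growth).** Every $c$ is nonnegative and $C^2$, and for all $\theta$,
$$\nabla^2c\preceq LI,\qquad \nabla c\,\nabla c^\top\preceq G(1+|\theta|^2)\nabla^2c,\qquad f(\theta)\ge |\theta|^2/G-G .$$

The first is suited to logistic and quantile regression, the second to probit regression. For distributional results we add the usual regularity.

**Condition 3.** The risk is $C^2$ near a minimiser $\theta^*$, and $H=\nabla^2f(\theta^*)\succ0$.

### 2.3. Standard tools

We use four published results.

1. **Brascamp–Lieb inequality** [17]. If $\nu\propto e^{-U}$ with $\nabla^2U\succ0$, then $\operatorname{Var}_\nu h\le\mathbb E_\nu[\nabla h^\top(\nabla^2U)^{-1}\nabla h]$.
2. **Gaussian $L^1$ Poincaré inequality** [18]. For Lipschitz $h$, $\ \mathbb E|h(Z)-\mathbb Eh(Z)|\le\sqrt{\pi/2}\,\mathbb E|\nabla h(Z)|$.
3. **Robbins–Siegmund theorem** [19]. Let $X_n,Y_n,b_n\ge0$ be adapted, with $\mathbb E[X_{n+1}\mid\mathcal F_n]\le(1+b_n)X_n-Y_n$ and $\sum b_n<\infty$ almost surely. Then almost surely $X_n$ has a finite limit and $\sum Y_n<\infty$.
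4. **Convexity lemma** [20]. Random convex functions on $\mathbb R^d$ that converge pointwise in probability to a finite deterministic function converge uniformly on compact sets in probability.

## 3. Assumed Density Filtering

Given a belief $q$ and a cost $c$, define the tilted density and its moment projection by
$$\nu\propto q\,e^{-c},\qquad q^+=\mathcal N(m^+,\Sigma^+)=\arg\min_{\tilde q\text{ Gaussian}}\mathbb D[\nu\|\tilde q].\tag{1}$$
Thus $m^+$ and $\Sigma^+$ are the mean and covariance of $\nu$. The filter starts at any nondegenerate Gaussian $q_0$ and obtains $q_n=\mathcal N(m_n,\Sigma_n)$ from $q_{n-1}$ and $c_n$ by (1). The *factorised* filter starts with a diagonal $\Sigma_0$ and retains only the diagonal of each $\Sigma^+$.

We need to know which objective a single step improves, and how much variance it spends.

### 3.1. The objective behind one step

The risk sensitive cost of a belief is
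$$V_c(q)=V_c(m,\Sigma)=-\log\mathbb E_q[e^{-c}].$$
For a likelihood this is the predictive log-loss. If $\tilde q$ is another Gaussian, its tilt is $\tilde\nu=\tilde q\,e^{-c+V_c(\tilde q)}$, and therefore
$$V_c(\tilde q)=\mathbb E_\nu c+\mathbb D[\nu\|\tilde q]-\mathbb D[\nu\|\tilde\nu].\tag{2}$$
The last divergence is nonnegative and vanishes at $\tilde q=q$. Up to a constant, the objective in (1) thus dominates $V_c$ and is tangent to it at $q$. This is the majorisation of [1], itself an instance of the expectation–maximisation bound. Tangency gives the following known identities, of which the first two are the update equations of [3].

**Lemma 1.** *Let $c$ be convex with a gradient of at most linear growth. Put $g=\nabla_mV_c$, $A=\nabla_m^2V_c$ and $R=\Lambda^+-\Lambda$. Then*
$$m^+=m-\Sigma g,\qquad\Sigma^+=\Sigma-\Sigma A\Sigma,\qquad\nabla_\Sigma V_c=\tfrac12(A-gg^\top),\tag{3}$$
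$$g=\mathbb E_\nu\nabla c,\qquad A=\operatorname{Cov}_\nu(\nabla c,\theta)\Lambda,\qquad R=\operatorname{Cov}_\nu(\nabla c,\theta)\Lambda^+,\qquad 0\preceq A\preceq R.\tag{4}$$

Appendix A contains the proof. In particular, $\Sigma_n$ is nonincreasing.

### 3.2. The variance spent in one step

The next lemma shows that the filter loses variance in proportion to the curvature it meets.

**Lemma 2.** *Let $c$ be convex and $C^2$ with bounded Hessian, and put $B=\mathbb E_\nu\nabla^2c$. Then $R\preceq B$, and:*

*(i) if $\nabla^2c\preceq\beta\Lambda$, then $A\succeq B/(1+\beta)$;*

*(ii) if $c$ is $G$-Lipschitz, then $A\succeq e^{-3G\sigma}B$.*

*Moreover, under Condition 1, with no smoothness of the individual costs,*
$$\frac{e^{-3\varepsilon}}{K_\varepsilon}\,\mathbb E\big[e^{-\varepsilon|Z|}\nabla^2f(m+\Sigma^{1/2}Z)\big]\preceq\mathbb EA\preceq\mathbb ER\preceq K_\varepsilon\,\mathbb E\big[e^{\varepsilon|Z|}\nabla^2f(m+\Sigma^{1/2}Z)\big],\tag{5}$$
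*where $\varepsilon=G\sigma$ and $K_\varepsilon=\mathbb Ee^{\varepsilon|Z|}$.*

Appendix B contains the proof. The constant in (ii) does not involve the Hessian bound, which is what allows costs with kinks.

## 4. Majorising-Minimising with Random Costs

With a fixed cost, (2) makes $V_c(q_n)$ decrease. With random costs, a step that improves $V_{c_n}$ may worsen the value of the next cost. The usual remedy requires square-summable step sizes, which are not known in advance here. We charge the damage to the variance instead.

### 4.1. A descent inequality

We use two merit functions, which correspond to the two criteria of [1], expected cost and risk sensitive cost:
$$W(m,\Sigma)=\begin{cases}\mathbb Ef\big(m+(\Sigma/2)^{1/2}Z\big)-\min f&\text{under Condition 1},\\[2pt] \mathbb E\,V_c(m,\Sigma)&\text{under Condition 2}.\end{cases}$$
Both are nonnegative.

**Proposition 1.** *Assume Condition 1 or 2. For every $m$ and every $0\prec\Sigma\preceq\Sigma_0$,*
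$$\mathbb E\,W(m^+,\Sigma^+)\le W(m,\Sigma)-\tfrac12|\nabla_mW|_\Sigma^2+C\big(1+W(m,\Sigma)\big)\,\mathbb E\operatorname{tr}(\Sigma-\Sigma^+).\tag{6}$$
*The same holds for the factorised filter. Also, $W\to\infty$ as $|m|\to\infty$, uniformly in $\Sigma\preceq\Sigma_0$.*

Appendix C contains the proof.

**Remark 1.** The traces in (6) add up to at most $\operatorname{tr}\Sigma_0$ over the whole run. The constant $C$ does not depend on the conditioning of $\Sigma$, and no lower bound on the curvature of $f$ is needed.

**Remark 2.** The covariance is halved under Condition 1 for a reason. A step can move the belief towards curvature that was hidden in its far tail. The narrower Gaussian sees only curvature that the filter has already paid for, even after the move.

### 4.2. The iterated filter

**Proposition 2.** *Assume Condition 1 or 2. From every nondegenerate Gaussian prior, almost surely,*
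$$\Sigma_n\to0\qquad\text{and}\qquad\operatorname{dist}(m_n,\arg\min f)\to0 .$$
*The same holds for the factorised filter.*

Appendix D contains the proof.

## 5. The Exact Posterior Revisited

We now compare the full-covariance filter with a learner that stores all the data. Let $p_n\propto q_0\exp(-\sum_{j\le n}c_j)$ be the exact posterior. Let $\hat\theta_n$ be a minimiser of $\sum_{j\le n}c_j$, which exists with probability tending to one. The scores $s_j=\nabla c_j(\theta^*)$ exist almost surely.

**Proposition 3.** *Assume Condition 1 or 2, together with Condition 3. From every nondegenerate Gaussian prior, $n\Sigma_n\to H^{-1}$ almost surely, and*
$$\sqrt n\,(m_n-\theta^*)=-H^{-1}\frac1{\sqrt n}\sum_{j=1}^ns_j+o_P(1).\tag{7}$$
*Furthermore, in probability,*
$$\sqrt n\,(m_n-\hat\theta_n)\to0\qquad\text{and}\qquad\|q_n-p_n\|_{\rm TV}\to0 .$$

Appendix E contains the proof.

**Remark 3.** By (7), $\sqrt n(m_n-\theta^*)$ is asymptotically normal with covariance $H^{-1}\operatorname{Cov}(s_1)H^{-1}$. In a well-specified regular model, $\operatorname{Cov}(s_1)=H$ is the Fisher information. The filter is then efficient, and its credible ellipsoids have the correct asymptotic coverage.

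## 6. Explicit Cases and a Counterexample

### 6.1. Specialisation to regression models

Let $X$ be a bounded covariate vector and $Y\in\{\pm1\}$ a label, with any joint law. Take $c(\theta)=\ell(YX^\top\theta)$, where $\ell(u)=\log(1+e^{-u})$ or $\ell(u)=-\log\Phi(u)$. Suppose that the classes overlap:
$$\mathbb P(YX^\top\theta<0)>0\quad\text{for every }\theta\ne0 .\tag{8}$$
This is necessary for $f$ to have a unique minimiser, since otherwise $f$ is nonincreasing in some direction. It is also sufficient for all conclusions of Propositions 2 and 3.

To see this, note that compactness of the sphere gives $\mathbb E(YX^\top\theta)_-^k\ge|\theta|^k/C$ for $k=1,2$. For both links, $\ell''$ is positive, continuous and bounded, so $\nabla^2f$ is positive definite, continuous and bounded. It remains to check growth.

**Example 1 (logistic).** Here $|\ell'|\le1$ and $\ell(u)\ge u_-$. Conditions 1 and 3 follow.

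**Example 2 (probit).** With $\lambda=\phi/\Phi$ we have $\ell'=-\lambda$ and $\ell''=\lambda(\lambda+u)\in(0,1)$. The continuous ratio $\ell'^2/\ell''=\lambda/(\lambda+u)$ is asymptotic to $u^2$ at $-\infty$ and tends to zero at $+\infty$. Hence $\ell'^2\le C(1+u^2)\ell''$. Also $\ell(u)\ge u_-^2/2$. Conditions 2 and 3 follow. The filter is (3) with the closed form
$$V_c(m,\Sigma)=-\log\Phi\Big(YX^\top m\big/\sqrt{1+X^\top\Sigma X}\Big).$$

**Example 3 (quantile regression).** Let $Y$ be real and let $c$ be the check loss of $Y-X^\top\theta$, minus its value at $\theta=0$. Suppose that $X$ is bounded, $\mathbb EXX^\top\succ0$, and $Y$ has a uniformly bounded conditional density $p(\cdot\mid X)$. Then $f$ is coercive and $\nabla^2f=\mathbb E[p(X^\top\theta\mid X)XX^\top]$ is bounded, so Condition 1 holds. Condition 3 holds if the conditional density is also continuous and positive.

### 6.2. Premature convergence

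When all $c_n$ equal one function $c$, iteration (1) is reward-weighted regression with a Gaussian search density and reward $e^{-c}$. Without a parametric restriction, reward-weighted regression reaches a global optimum [14]. The Gaussian iteration also underlies consensus based sampling [15], and has been analysed as expectation–maximisation in path integral control [16]. Convexity does not guarantee that it succeeds.

**Proposition 4.** *For every sufficiently large $d$ there is a convex, Lipschitz, coercive $c:\mathbb R^d\to\mathbb R$ satisfying Condition 3 with the following property. The filter with $c_n=c$ and $q_0=\mathcal N(0,I)$ has $\Sigma_n\to0$ and $m_n\to m_\infty$, where $c(m_\infty)>\min c$.*

Appendix F contains the proof.

**Remark 4.** The only part of Conditions 1 and 3 that fails is the Lipschitz gradient of the risk. The cost has a crease along a cone. As the belief contracts towards the axis, the part of the crease that it touches moves towards the tip. The belief therefore keeps crossing the same crease and loses variance until it stops at the tip.

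Premature convergence is well known for truncation selection, where it occurs even for linear costs [22]. That mechanism is absent here, because (1) leaves the covariance unchanged when the cost is linear.

## 7. Conclusion

A step of assumed density filtering is a majorising-minimising step for a risk sensitive cost. When the cost is random, the resulting errors are bounded by the variance that the step removes, and the total variance is finite. This gives global convergence, efficiency and agreement with the exact posterior. For probit and logistic regression with bounded covariates, these conclusions hold whenever the population problem has a unique solution. For general convex costs the filter can stop at the wrong point.

The results are asymptotic and concern a fixed dimension. They do not cover unbounded covariates or costs of exponential growth, such as Poisson regression. For the factorised filter we prove consistency only.

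## Appendix A. Proof of Lemma 1

By (2), $V_c$ and $\mathbb D[\nu\|\cdot]$ have the same gradient at $q$. With $\Delta=m^+-m$ this reads
$$g=-\Lambda\Delta,\qquad\nabla_\Sigma V_c=\tfrac12\Lambda(\Sigma-\Sigma^+-\Delta\Delta^\top)\Lambda .$$
Since $\partial m^+/\partial m=\Sigma^+\Lambda$, differentiating the first identity gives $A=\Lambda-\Lambda\Sigma^+\Lambda$. This proves (3).

Write $\nu\propto e^{-U}$, so that $\nabla U=\Lambda(\theta-m)+\nabla c$. Integration by parts gives $\mathbb E_\nu\nabla U=0$ and $\operatorname{Cov}_\nu(\nabla U,\theta)=I$. Hence $g=\mathbb E_\nu\nabla c$ and $\operatorname{Cov}_\nu(\nabla c,\theta)=I-\Lambda\Sigma^+$, which yield the identities in (4).

The Brascamp–Lieb inequality for linear functions gives $\Sigma^+\preceq\Sigma$, after mollifying $c$ if necessary. So $A\succeq0$. Finally, $R-A=R\Sigma^+R\succeq0$. ∎

## Appendix B. Proof of Lemma 2

Integration by parts gives $\operatorname{Cov}_\nu(\nabla U)=\mathbb E_\nu\nabla^2U=\Lambda+B$. Since $\operatorname{Cov}_\nu(\nabla U,\theta)=I$, a Schur complement of the joint covariance of $(\nabla U,\theta)$ gives $\Lambda+B\succeq\Lambda^+$. That is, $R\preceq B$.

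*Part (i).* Differentiating $V_c=-\log\mathbb Ee^{-c(m+\Sigma^{1/2}Z)}$ twice gives $A=B-\operatorname{Cov}_\nu(\nabla c)$. By the Brascamp–Lieb inequality,
$$\operatorname{Cov}_\nu(\nabla c)\preceq\mathbb E_\nu\big[\nabla^2c\,(\Lambda+\nabla^2c)^{-1}\nabla^2c\big]\preceq\frac\beta{1+\beta}B .$$

*Part (ii).* We integrate out the Gaussian one scale at a time, as in the Polchinski flow [21]. In the coordinates $z=\Sigma^{-1/2}(\theta-m)$ the belief is standard and $c$ is $\varepsilon$-Lipschitz, with $\varepsilon=G\sigma$. Let $P_t$ denote convolution with $\mathcal N(0,tI)$, and put
$$v_t=-\log P_te^{-c},\qquad M_t=e^{-v_t}\nabla^2v_t .$$
By (4) and Cauchy–Schwarz, $0\preceq\nabla^2v_t\preceq(\varepsilon/\sqrt t)I$.

Since $e^{-v_{2t}}=P_te^{-v_t}$, part (i) applied to the cost $v_t$ and covariance $tI$ gives
$$M_{2t}\succeq(1+\varepsilon\sqrt t)^{-1}P_tM_t .$$
Applied to $c$ itself, it gives $M_t\succeq(1+t\sup\|\nabla^2c\|)^{-1}P_tM_0$. Use the first inequality for $t=2^{-1},\dots,2^{-k}$ and the second for $t=2^{-k}$. Letting $k\to\infty$,
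$$M_1\succeq\prod_{j\ge1}(1+\varepsilon2^{-j/2})^{-1}P_1M_0\succeq e^{-3\varepsilon}P_1M_0 .$$
Evaluation at $z=0$ proves (ii).

*Inequality (5).* We have $|c(\theta)-c(m)|\le\varepsilon|z|$ and $\mathbb Ee^{-\varepsilon|Z|}\ge1/K_\varepsilon$. Therefore
$$K_\varepsilon^{-1}e^{-\varepsilon|z|}\le\frac{d\nu}{dq}\le K_\varepsilon e^{\varepsilon|z|}.\tag{9}$$
These bounds do not depend on $c$. For smooth costs, (5) follows by inserting them into $e^{-3\varepsilon}B\preceq A\preceq R\preceq B$ and averaging over $c$.

For general costs, convolve every $c$ with the same compactly supported mollifier. The costs converge uniformly, so $A$ and $R$ converge. The Hessians of the mollified risks converge boundedly and almost everywhere to $\nabla^2f$. By (4) and Cauchy–Schwarz, $\|R\|\le G\|\Lambda^+\|^{1/2}\le G(\|\Lambda\|+\|R\|)^{1/2}$, and hence
$$\|A\|\le\|R\|\le G^2+G\|\Lambda\|^{1/2}.\tag{10}$$
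Bounded convergence completes the proof. ∎

## Appendix C. Proof of Proposition 1

Put $\Delta=m^+-m=-\Sigma g$ and $b=\mathbb E\operatorname{tr}(\Sigma-\Sigma^+)$.

**Under Condition 1.** Here $\varepsilon=G\sigma\le G\|\Sigma_0\|^{1/2}$ is bounded. In integrals over $z$, derivatives of $c$ and $f$ are evaluated at $m+\Sigma^{1/2}z$. Define
$$\bar H=\int\nabla^2f\;e^{-3|z|^2/4}\,dz,\qquad T=\operatorname{tr}(\Sigma\bar H\Sigma).$$
Since $\varepsilon|z|\le\varepsilon^2+|z|^2/4$, (3) and (5) give
$$T\le Cb.\tag{11}$$
We bound both the noise and the bias of the step by $T$.

*Noise.* We have $|g|\le G$ and $|\Sigma^{-1/2}\Delta|\le\varepsilon$. For $t\in[0,1]$ put $h=t\Sigma^{-1/2}\Delta$. Then
$$\nabla_m^2W(m+t\Delta,\Sigma)=\pi^{-d/2}\int\nabla^2f\;e^{-|z-h|^2}dz\preceq C\bar H,$$
because $|z-h|^2\ge\frac34|z|^2-3|h|^2$. Also $\Delta^\top\bar H\Delta\le G^2T$. Convexity of $f$ makes $W$ nondecreasing in $\Sigma$. Taylor's formula therefore gives
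$$W(m^+,\Sigma^+)\le W(m^+,\Sigma)\le W(m,\Sigma)-\nabla_mW^\top\Sigma g+CT.\tag{12}$$

*Bias.* Suppose first that the costs are smooth, and put $\psi(z)=\Sigma^{1/2}\nabla c$. Its Jacobian is positive semidefinite with trace $\operatorname{tr}(\Sigma\nabla^2c)$.

Let $\rho=\mathcal N(0,\frac54I)$. By (9), the law of $z$ under $\nu$ is at most $C\rho$, and so is $\mathcal N(0,I/2)$. The means of $\psi$ under these two laws therefore differ by at most
$$C\,\mathbb E_\rho|\psi-\mathbb E_\rho\psi|\le C\,\mathbb E_\rho\operatorname{tr}(\Sigma\nabla^2c),$$
where we applied the $L^1$ Poincaré inequality to each coordinate. Averaging over $c$ gives
$$|\mathbb Eg-\nabla_mW|_\Sigma\le C\int\operatorname{tr}(\Sigma\nabla^2f)\,e^{-2|z|^2/5}dz .$$
This extends to nonsmooth costs by the mollification of Appendix B.

Smoothness of the risk gives
$$\operatorname{tr}(\Sigma\nabla^2f)^2\le\operatorname{tr}(\nabla^2f)\operatorname{tr}(\Sigma\nabla^2f\,\Sigma)\le dL\operatorname{tr}(\Sigma\nabla^2f\,\Sigma).$$
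Since $\frac25=\frac38+\frac1{40}$, Cauchy–Schwarz in $z$ yields
$$|\mathbb Eg-\nabla_mW|_\Sigma^2\le CT.\tag{13}$$

Take expectations in (12) and use
$$-\nabla_mW^\top\Sigma\,\mathbb Eg\le-\tfrac12|\nabla_mW|_\Sigma^2+\tfrac12|\mathbb Eg-\nabla_mW|_\Sigma^2 .$$
Together with (11) and (13), this proves (6). Coercivity follows from $W\ge f(m)-\min f$.

**Under Condition 2.** Take $\tilde q=q$ in (2), and use $\mathbb D[\nu\|q]\ge\frac12|\Delta|_\Lambda^2$ and Jensen's inequality. This gives
$$c(m^+)+\frac{|\Delta|^2}{2\|\Sigma_0\|}\le V_c(m,\Sigma)\le\mathbb E_qc\le c(m)+\tfrac L2\operatorname{tr}\Sigma.\tag{14}$$
Condition 2 implies $|\nabla c(\theta)|^2\le GL(1+|\theta|^2)$. Substituting $c(m^+)\ge c(m)+\nabla c(m)^\top\Delta$ into (14) gives $|\Delta|\le C(1+|m|)$. Consequently, uniformly in $c$ and $\Sigma\preceq\Sigma_0$,
$$|m^+|^2+\mathbb E_\nu|\theta|^2+|g|^2\le C(1+|m|^2).\tag{15}$$

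A nonnegative function with Hessian at most $LI$ satisfies $|\nabla c|^2\le2Lc$. Hence $c(m)\le2c(m^+)+L|\Delta|^2\le CV_c(m,\Sigma)$, by (14). Averaging and using the growth of $f$, we obtain
$$1+|m|^2\le C\big(1+W(m,\Sigma)\big),\tag{16}$$
which proves coercivity.

For any vector $v$, Condition 2 and Cauchy–Schwarz give
$$(v^\top g)^2\le G\,\mathbb E_\nu(1+|\theta|^2)\;v^\top Bv .$$
Lemma 2(i) gives $B\preceq(1+L\|\Sigma_0\|)A$. Thus $gg^\top\preceq C(1+|m|^2)A$, and
$$|\Delta|^2\le C(1+|m|^2)\operatorname{tr}(\Sigma-\Sigma^+).\tag{17}$$

The step has no bias for this merit function, since $\nabla_mW=\mathbb Eg$. Moreover, $\nabla_m^2W=\mathbb EA\preceq LI$. By (17),
$$\mathbb EW(m^+,\Sigma)\le W(m,\Sigma)-|\nabla_mW|_\Sigma^2+C(1+|m|^2)b .$$
By (3) and (15), $\nabla_\Sigma W(m^+,\cdot)\succeq-C(1+|m|^2)I$ on the segment from $\Sigma^+$ to $\Sigma$. Hence
$$W(m^+,\Sigma^+)\le W(m^+,\Sigma)+C(1+|m|^2)\operatorname{tr}(\Sigma-\Sigma^+).$$
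These two inequalities and (16) prove (6).

**The factorised filter.** If $\Sigma$ is diagonal, replacing $\Sigma^+$ by its diagonal preserves $m^+$, the relation $0\prec\Sigma^+\preceq\Sigma$, and the trace of $\Sigma-\Sigma^+$. The comparisons of $W(m^+,\Sigma^+)$ with $W(m^+,\Sigma)$ used nothing else. ∎

## Appendix D. Proof of Proposition 2

Let $b(m,\Sigma)=\mathbb E\operatorname{tr}(\Sigma-\Sigma^+)$ and $b_n=b(m_n,\Sigma_n)$. Telescoping gives $\mathbb E\sum b_n\le\operatorname{tr}\Sigma_0$, so $\sum b_n<\infty$ almost surely. Apply the Robbins–Siegmund theorem to $1+W(m_n,\Sigma_n)$, using (6). Almost surely, $W(m_n,\Sigma_n)$ converges, $(m_n)$ is bounded, and
$$\sum_n|\nabla_mW(m_n,\Sigma_n)|_{\Sigma_n}^2<\infty.\tag{18}$$

*The covariance vanishes.* Let $\Sigma_\infty$ be the limit of the monotone sequence $\Sigma_n$, and let $\bar m$ be a limit point of $m_n$. Write the tilted moments as integrals over $z$, with $\theta=m+\Sigma^{1/2}z$. Each $c$ has an affine minorant, so these moments are continuous in $(m,\Sigma)$, including at singular $\Sigma$. Since $0\le\operatorname{tr}(\Sigma-\Sigma^+)\le\operatorname{tr}\Sigma_0$, the function $b$ is continuous too. Hence $b(\bar m,\Sigma_\infty)=0$.

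Suppose that $\Sigma_\infty\ne0$. Then $b(\bar m,\Sigma_\infty)$ is the expected variance reduction for the costs restricted to the affine space $\bar m+\operatorname{range}\Sigma_\infty$, on which the Gaussian is nondegenerate. Apply (5) on that space under Condition 1, and Lemma 2(i) under Condition 2. In both cases the Hessian of the restricted risk vanishes almost everywhere. The risk has a Lipschitz gradient, so it is affine on that space. This contradicts coercivity.

*The covariance does not vanish too quickly.* Lemma 2 gives $\mathbb ER\preceq CI$ under either condition, so
$$\mathbb E\operatorname{tr}\Lambda_n\le C(n+1).\tag{19}$$
This also holds for the factorised filter, since $1/S_{ii}\le(S^{-1})_{ii}$ for $S\succ0$.

By Fatou's lemma, $\liminf\operatorname{tr}\Lambda_n/n<\infty$ almost surely. The sequence $1/\operatorname{tr}\Lambda_n$ is nonincreasing, and a summable nonincreasing sequence is $o(1/n)$. Hence $\sum1/\operatorname{tr}\Lambda_n=\infty$. Since $\Sigma_n\succeq I/\operatorname{tr}\Lambda_n$, (18) forces $\liminf|\nabla_mW(m_n,\Sigma_n)|=0$.

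*The limit.* As $(m,\Sigma)\to(\bar m,0)$, dominated convergence gives $\nabla_mW\to\nabla f(\bar m)$, and $W\to f(\bar m)$ up to a fixed additive constant. Under Condition 2 the domination comes from (14) and (15). Thus some limit point of $(m_n)$ has zero gradient and minimises $f$. Since $W(m_n,\Sigma_n)$ converges, all limit points have the same risk. ∎

## Appendix E. Proof of Proposition 3

Condition 3 and convexity make $\theta^*$ the unique minimiser. By Proposition 2, $(m_n,\Sigma_n)\to(\theta^*,0)$ almost surely.

*Step 1: local behaviour.* The one-sided partial derivatives of $c$ at $\theta^*$ are ordered, and they have equal expectations because $f$ is differentiable. So $c$ is almost surely differentiable at $\theta^*$. The score $s=\nabla c(\theta^*)$ is bounded and has mean zero.

Put $e=m-\theta^*$. We claim that, as $(e,\sigma)\to0$,
$$\mathbb ER\to H,\qquad\mathbb E|g-s|^2\to0,\qquad\mathbb Eg=He+o(|e|+\sigma).\tag{20}$$
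Let $w=d\nu/dq$, viewed as a function of $z$. Under either condition, $|c(m+\Sigma^{1/2}z)-c(m)|\le C\sigma(1+|z|^2)$. Hence $\mathbb E_Z|w-1|^2\le C\sigma^2$ for small $\sigma$, uniformly in $c$.

Subgradients of a convex function are continuous at a point of differentiability. By dominated convergence,
$$\eta^2:=\mathbb E|\nabla c(m+\Sigma^{1/2}Z)-s|^2\to0 .$$
Since $\mathbb E_Zw=1$, (4) gives
$$g=\mathbb E_Z\nabla c+\mathbb E_Z[(w-1)(\nabla c-s)].$$
The last term has mean square at most $C\sigma^2\eta^2$. This proves the second claim. It also proves the third, because $\nabla f(\theta)-H(\theta-\theta^*)$ is $o(|\theta-\theta^*|)$ locally and $O(|\theta-\theta^*|)$ globally.

Under Condition 1 the first claim follows from (5) as $\varepsilon\to0$. Under Condition 2 it follows from $B/(1+L\sigma^2)\preceq R\preceq B$ and $B=\mathbb E_Z[w\nabla^2c]$.

*Step 2: the precision.* Put $R_n=\Lambda_n-\Lambda_{n-1}$. Under Condition 2, $\|R_n\|\le L$. Under Condition 1, (5), (10) and (19) give
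$$\mathbb E\|R_n\|^2\le\mathbb E\big[(G^2+G\|\Lambda_{n-1}\|^{1/2})\operatorname{tr}R_n\big]\le C\sqrt n .$$
In both cases $\sum n^{-2}\mathbb E\|R_n\|^2<\infty$. The strong law for martingale differences and (20) yield $\Lambda_n/n\to H$ almost surely.

*Step 3: the mean.* This is a standard linearisation in stochastic approximation [23]. Write $\mathbb E_{n-1}$ for expectation given $c_1,\dots,c_{n-1}$, and $g_n$ for the gradient used in step $n$. With $e_n=m_n-\theta^*$ and $u_n=ne_n$,
$$u_n=u_{n-1}-H^{-1}s_n+\zeta_n+r_n,$$
where
$$\zeta_n=H^{-1}s_n-n\Sigma_{n-1}(g_n-\mathbb E_{n-1}g_n),\qquad r_n=e_{n-1}-n\Sigma_{n-1}\mathbb E_{n-1}g_n .$$
We have $\mathbb E_{n-1}\zeta_n=0$. By (20) and Step 2, the predictable sequence
$$\delta_n=(\mathbb E_{n-1}|\zeta_n|^2)^{1/2}+\frac{|r_n|}{|e_{n-1}|+n^{-1/2}}$$
tends to zero almost surely.

Fix $\delta\in(0,\frac14]$. For $n\ge N$, let $\chi_n$ be the indicator of the event that $|u_N|\le K$ and $\delta_j\le\delta$ for all $N<j\le n$. Choose $N\ge1$ and $K$ so that $\mathbb P(\chi_n=1\text{ for all }n\ge N)\ge1-\delta$. Put
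$$S_n=H^{-1}\sum_{N<j\le n}s_j,\qquad v=\|H^{-1}s_1\|_{L^2},\qquad a_n=\|\chi_nu_n\|_{L^2}.$$
The indicators are nonincreasing and, for $n>N$, predictable. Orthogonality of martingale differences and $\sum_{j\le n}j^{-1/2}\le2\sqrt n$ give
$$\|\chi_n(u_n+S_n)\|_{L^2}\le K+3\delta\sqrt n+\delta\sum_{j=N}^{n-1}\frac{a_j}j.\tag{21}$$

Since $\|S_n\|_{L^2}\le v\sqrt n$, induction gives $a_n\le2(K+v+1)\sqrt n$. So $\bar a=\limsup a_n/\sqrt n$ is finite. By (21), $\bar a\le v+3\delta+2\delta\bar a$, and hence $\bar a\le2(v+1)$. Using (21) once more,
$$\limsup_nn^{-1/2}\|\chi_n(u_n+S_n)\|_{L^2}\le(4v+7)\delta .$$
The first $N$ scores are negligible after division by $\sqrt n$. As $\delta$ was arbitrary, (7) follows.

*Step 4: the batch quantities.* We follow the convexity argument of [20, 24]. Put $\xi_n=-H^{-1}n^{-1/2}\sum_{j\le n}s_j$ and
$$L_n(h)=\sum_{j\le n}\big[c_j(\theta^*+h/\sqrt n)-c_j(\theta^*)\big].$$
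For fixed $h$, the mean of $L_n(h)+h^\top H\xi_n$ tends to $\frac12h^\top Hh$. Its variance is at most
$$\mathbb E\Big[\big(\sqrt n\,[c(\theta^*+h/\sqrt n)-c(\theta^*)]-h^\top s\big)^2\Big]\to0 .$$
By the convexity lemma and tightness of $\xi_n$, the convex functions $h\mapsto L_n(\xi_n+h)-L_n(\xi_n)$ converge to $\frac12h^\top Hh$, uniformly on compact sets in probability.

With probability tending to one, convexity then bounds them below by $|h|/C$ for all $|h|\ge1$. Their minimisers therefore tend to zero, and their negative exponentials converge in $L^1$, both in probability. The prior density is bounded, continuous and positive at $\theta^*$. Hence, in probability,
$$\sqrt n(\hat\theta_n-\theta^*)-\xi_n\to0,\qquad\big\|p_n-\mathcal N(\theta^*+\xi_n/\sqrt n,\,H^{-1}/n)\big\|_{\rm TV}\to0 .$$
By Steps 2 and 3, the same limits hold with $m_n$ and $q_n$ in place of $\hat\theta_n$ and $p_n$. ∎

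## Appendix F. Proof of Proposition 4

*The cost.* Write $d=k+1$ and $\theta=(x,y)\in\mathbb R\times\mathbb R^k$. Put $\alpha=1/(12\pi)$ and $\theta^*=(-4,0)$, and define
$$c^\circ(x,y)=2x+(|y|-x)_++2\alpha k|y|,\qquad h(\theta)=\tfrac14\sqrt{1+|\theta-\theta^*|^2}-2,\qquad c=\max(c^\circ,h).$$
The function $c$ is convex, Lipschitz and coercive.

Since $c^\circ(\theta^*)=-4<-\frac74=h(\theta^*)$, we have $c=h$ near $\theta^*$. So $\theta^*$ is the minimiser, $\min c=-\frac74$, and Condition 3 holds. Since $h(0)<0=c^\circ(0)$, we have $c=c^\circ$ near the origin and $c(0)=0$.

It suffices to find a Gaussian from which the filter converges to the origin. Iteration (1) commutes with invertible affine maps, so a change of coordinates then makes that Gaussian standard.

*The reduced recursion.* The cost is invariant under orthogonal maps of $y$. The filter therefore preserves the family
$$m=(\mu,0),\qquad\Sigma=\operatorname{diag}\big(s^2,\,(r^2/k)I_k\big).$$
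Introduce the scale-free coordinates
$$\xi=(a,p)=\Big(\frac{\mu-r}s,\ \frac rs\Big).$$
Under $q$ we have $x=\mu+sZ_0$ and $|y|=r\chi$, where $Z_0$ is standard normal and $k\chi^2$ is an independent chi-squared variable with $k$ degrees of freedom. The event $|y|>x$ is the event $Z_0<t$, where $t=p(\chi-1)-a$.

Fix $k$, restrict $\xi$ to a compact subset of $\{p>0\}$, and let $s\to0$. By (9), $d\nu/dq\to1$ in $L^2(q)$. The gradients of $c$ and $c^\circ$ are bounded, and they agree with $q$-probability tending to one. By Lemma 1, $m^+-m=-\Sigma\,\mathbb E_\nu\nabla c$ and $\Sigma^+-\Sigma=-\Sigma\operatorname{Cov}_\nu(\nabla c,\theta)$. Direct integration gives
$$\mathbb E_q\partial_xc^\circ=2-\mathbb E\Phi(t),\qquad\mathbb E_q[Z_0\partial_xc^\circ]=\mathbb E\phi(t),\qquad\mathbb E_q[y^\top\nabla_yc^\circ]=r\,\mathbb E[\chi(\Phi(t)+2\alpha k)].$$
Consequently, uniformly in $\xi$,
$$\begin{aligned}\mu^+-\mu&=-s^2\big(2-\mathbb E\Phi(t)+o(1)\big),\\ s^+-s&=-s^2\big(\tfrac12\mathbb E\phi(t)+o(1)\big),\\ r^+-r&=-r^2\big(\alpha\,\mathbb E\chi+\tfrac1{2k}\mathbb E[\chi\Phi(t)]+o(1)\big).\end{aligned}\tag{22}$$

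As $k\to\infty$, $\chi\to1$ in $L^1$. The three coefficients then converge, uniformly on the compact set, to $2-\Phi(-a)$, $\frac12\phi(a)$ and $\alpha$. It follows that
$$\xi^+=\xi+s\big(v(\xi)+\epsilon_k(\xi,s)\big),\qquad\lim_{k\to\infty}\limsup_{s\to0}\sup_\xi|\epsilon_k(\xi,s)|=0,\tag{23}$$
where
$$v(a,p)=\Big(\alpha p^2-2+\Phi(-a)+\tfrac12a\phi(a),\ \ p\big(\tfrac12\phi(a)-\alpha p\big)\Big).$$

*A trapping region.* Let $p^*=3\sqrt{2\pi}$. Then $\alpha p^{*2}=\frac32$ and $\alpha p^*=\frac12\phi(0)$. Hence $v(0,p^*)=0$, and the Jacobian there is
$$\phi(0)\begin{pmatrix}-\frac12&1\\0&-\frac12\end{pmatrix}.$$
Put $Q=a^2+4(p-p^*)^2$. Along the linearised field, the derivative of $Q$ is
$$\phi(0)\big[-a^2+2a(p-p^*)-4(p-p^*)^2\big]\le-\tfrac12\phi(0)\,Q .$$
Since $\frac12\phi(0)>\frac18$, there is $\kappa>0$ such that on the ellipse $E=\{Q\le\kappa\}$ we have $p>0$, $\frac12\phi(a)\ge\frac18$ and $\nabla Q^\top v\le-Q/8$.

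By (22) and (23), for every sufficiently large $k$ there is $s_0\in(0,1]$ such that, whenever $\xi\in E$ and $s\le s_0$,
$$Q(\xi^+)\le\Big(1-\frac s8\Big)Q(\xi)+\frac s8\,\kappa\le\kappa,\qquad0<s^+\le s-\frac{s^2}{10}.$$

Start from $s=s_0$ and any $\xi\in E$. By induction, $\xi_n\in E$ for all $n$, and $s_n$ decreases to zero. Hence $r_n=p_ns_n\to0$ and $\mu_n=(a_n+p_n)s_n\to0$. The filter converges to the origin, where $c(0)=0>-\frac74=\min c$. ∎
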